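\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\advance\topmargin by -2.2cm
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\vth}{\vartheta}
\newcommand{\vep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\lra}{\longrightarrow}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}

\begin{document}

{\huge A short proof of LAN for periodic signals\\[1mm] in a time inhomogeneous diffusion}
\vskip0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract: } H\"opfner and Kutoyants proved local asymptotic normality (LAN) for a diffusion whose drift contains a parametrized signal of known period, when the process sampled once per period is positive Harris recurrent. We give a short, self-contained proof. The expansion of the likelihood, the negligibility of the remainder and the limit law of the score all follow from one lemma on convergent sequences in a Hilbert space of signals. No chain of path segments, ratio limit theorem or functional limit theorem is used. The smoothness assumption is weakened to Fr\'echet differentiability.
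{\bf MSC: \quad 62 F 12 , 60 J 60}

We study a diffusion $(\xi_t)_{t\ge 0}$ with a deterministic $T$-periodic signal in its drift. The signal depends on an unknown parameter $\vth$, and the path is observed up to time $nT$. The main result of H\"opfner and Kutoyants [HK 09, theorem 1.1] states that this model is LAN with local scale $n^{-1/2}$, provided the grid chain $(\xi_{kT})_k$ is positive Harris recurrent and the signal is smooth in $\vth$ in an $L^2$-sense.

Their proof rests on [HK 10, theorem 2.1], where Harris recurrence is lifted to the chain of $T$-segments of the path by means of diffusion bridges, and the ratio limit theorem is applied to that chain. The log-likelihood ratio is then split into five terms, which are treated by a functional martingale limit theorem, Lenglart domination, and an envelope for the difference quotients of the signal. The closest later proofs known to us are those of Holbach ([Ho 17], [Ho 19]), who allows the period to be unknown. They also rely on the segment chain, and [Ho 17] follows the same five-term scheme. Holbach needs no envelope, but takes the diffusion coefficient bounded away from $0$. The recent limit theorems for periodic diffusions in [CSXZ 26] require uniform ellipticity and a dissipative drift, so they do not cover the present setting.

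We keep the two terms of the likelihood formula intact and view them as a random linear form $M_n$ and a random norm $\|\cdot\|_n$ on a Hilbert space of signals. If $f_n\to f$ in this space, then $\|f_n\|_n\to\|f\|$ in probability and $M_n(f_n)$ converges in law to ${\cal N}(0,\|f\|^2)$. Three choices of $(f_n)_n$ give the theorem. The law of large numbers behind this statement is proved directly from the definition of Harris recurrence, using the shift by one period. Beyond the likelihood formula and the Markov property, which belong to the setting, we need only It\^o's formula, L\'evy's zero-one law and elementary facts on weak convergence.

The individual devices are classical. Step 1) of lemma 2.1 is Garsia's argument [G 65], in the form used to prove Birkhoff's theorem in [KH 95, section 4.1]. Step 2) is the usual way to pass from a stationary start to an arbitrary one, see [MT 93, section 17.1] and, in a similar spirit, [AG 11]. In lemma 2.2, domination along a subsequence is borrowed from the proof of the Riesz--Fischer theorem, and step 2) is a standard proof of the central limit theorem for stochastic integrals (for that theorem see [K 04, chapter 1]). Our contribution is the reduction of LAN to these few steps, together with the weaker smoothness assumption. The results on estimators in [HK 09] are not discussed here.

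\section*{1.~ Local asymptotic normality}

Let $\Theta\subset\R^d$ be open and $T>0$. Let $S:\Theta\times[0,\infty)\to\R$ be continuous and $T$-periodic in its second argument, and let $b$ and $\si$ be Lipschitz functions on $\R$ with $\si>0$. Under $\vth\in\Theta$, the observed process solves
\begin{equation}\label{sde}
d\xi_t \;=\; [S(\vth,t)+b(\xi_t)]\,dt \;+\; \si(\xi_t)\,dW_t \quad,\quad \xi_0=x_0 \;.
\end{equation}
It is Markov, with transition probabilities $P^{(\vth)}_{s,t}=P^{(\vth)}_{s+T,t+T}$. Denote by $Q^\vth$ its law on the space $(C,{\cal C})$ of continuous paths $[0,\infty)\to\R$, by $\eta$ the canonical process, and by ${\cal G}_t=\bigcap_{r>t}\si(\eta_s:s\le r)$ the canonical filtration. The process
$$
B^{(\vth)}_t \;:=\; \int_0^t \frac{d\eta_s-[S(\vth,s)+b(\eta_s)]\,ds}{\si(\eta_s)}
$$
is a Brownian motion under $Q^\vth$. As in [HK 09], we start from the Girsanov formula (see [JS 87, chapter III]): $Q^\zeta$ and $Q^\vth$ are equivalent on each ${\cal G}_t$, and the density $L_t^{\zeta/\vth}$ satisfies
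\begin{equation}\label{lik}
\log L_t^{\zeta/\vth} \;=\; \int_0^t \frac{S(\zeta,s)-S(\vth,s)}{\si(\eta_s)}\,dB^{(\vth)}_s \;-\; \frac12\int_0^t \frac{[S(\zeta,s)-S(\vth,s)]^2}{\si^2(\eta_s)}\,ds \;.
\end{equation}

Both of our assumptions concern a single point $\vth$. The first is
$$
\mbox{under $\vth$, the chain $(\xi_{kT})_{k\ge0}$ is positive Harris recurrent.}
\leqno{(H1)}
$$
This means that the chain has an invariant probability $\mu^{(\vth)}$ and that, from every starting point, it almost surely visits each set of positive $\mu^{(\vth)}$-measure infinitely often. Put
$$
\la^{(\vth)}(ds) \;:=\; \Big[\mu^{(\vth)}P^{(\vth)}_{0,s}\big(\si^{-2}\big)\Big]\,ds \quad,\quad \HH^{(\vth)} \;:=\; L^2\big([0,T],\la^{(\vth)}\big) \;.
$$
The density of $\la^{(\vth)}$ is strictly positive, so its null sets are the Lebesgue null sets. We identify elements of $\HH^{(\vth)}$ with $T$-periodic functions on $[0,\infty)$. The second assumption is Fr\'echet differentiability: there is an $\R^d$-valued function $\dot S(\vth,\cdot)$ with components in $\HH^{(\vth)}$ such that, as $\zeta\to\vth$,
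$$
\int_0^T \Big[S(\zeta,s)-S(\vth,s)-(\zeta-\vth)^\top\dot S(\vth,s)\Big]^2\,\la^{(\vth)}(ds) \;=\; o\big(|\zeta-\vth|^2\big) \;.
\leqno{(H3')}
$$
Condition $(H3)$ of [HK 09] requires that $\la^{(\vth)}$ be finite and that the envelope
$$
\rho_\vep(\vth,\cdot) \;:=\; \sup_{0<|\zeta-\vth|<\vep}\frac{|S(\zeta,\cdot)-S(\vth,\cdot)-(\zeta-\vth)^\top\dot S(\vth,\cdot)|}{|\zeta-\vth|}
$$
tend to $0$ in $\HH^{(\vth)}$ as $\vep\downarrow0$. This implies $(H3')$, so the following result contains [HK 09, theorem 1.1].\\

{\bf 1.1 Theorem : } Let $(H1)$ and $(H3')$ hold at $\vth\in\Theta$. Then the experiments $(C,{\cal G}_{nT},\{Q^\zeta|_{{\cal G}_{nT}}:\zeta\in\Theta\})$ are LAN at $\vth$, with local scale $n^{-1/2}$ and with score and Fisher information
$$
\Delta_n^{(\vth)} \;=\; \frac1{\sqrt n}\int_0^{nT}\frac{\dot S(\vth,s)}{\si(\eta_s)}\,dB^{(\vth)}_s
\quad,\quad
I^{(\vth)} \;=\; \int_0^T \dot S(\vth,s)\,\dot S(\vth,s)^\top\,\la^{(\vth)}(ds) \;.
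$$
That is, as $n\to\infty$, every bounded sequence $(h_n)_n$ in $\R^d$ satisfies
\begin{equation}\label{lan}
\log L_{nT}^{(\vth+n^{-1/2}h_n)/\vth} \;=\; h_n^\top\Delta_n^{(\vth)} \;-\; \frac12\,h_n^\top I^{(\vth)}h_n \;+\; o_{Q^\vth}(1) \;,
\end{equation}
and
\begin{equation}\label{score}
{\cal L}\big(\Delta_n^{(\vth)}\mid Q^\vth\big) \;\lra\; {\cal N}\big(0,I^{(\vth)}\big) \quad\mbox{weakly in $\R^d$} \;.
\end{equation}

\vskip0.3cm
The proof is given in 2.3. The matrix $I^{(\vth)}$ may be singular, and $\si$ need not be bounded or bounded away from $0$.\\

{\bf 1.2 Example : } Condition $(H3')$ is strictly weaker than $(H3)$. Take $b(x)=-x$, $\si\equiv1$ and $\Theta=(-T/2,T/2)$. The grid chain is a stable Gaussian autoregression, so $(H1)$ holds, and $\la^{(\vth)}$ is Lebesgue measure. Define $S(0,\cdot):=0$ and
$$
S(\zeta,t) \;:=\; \zeta+\big(\,|\zeta|-{\rm dist}(t-1/\zeta\,,\,T\mathbb{Z})\,\big)^+ \quad,\quad \zeta\neq0 \;.
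$$
This signal is jointly continuous, and $\int_0^T[S(\zeta,t)-\zeta]^2dt=\frac23|\zeta|^3$. Hence $(H3')$ holds at $\vth=0$ with $\dot S(0,\cdot)\equiv1$. But for every $t$ there are arbitrarily small $\zeta$ with $t-1/\zeta\in T\mathbb{Z}$. Thus $\rho_\vep(0,\cdot)\equiv1$ for all $\vep>0$, and $(H3)$ fails.\halmos

\section*{2.~ Proofs}

We fix $\vth$, assume $(H1)$, and write $\mu,\la,\HH,B,\dot S,\Delta_n,I$ without reference to $\vth$. Let $P_x$ be the law of the solution of (\ref{sde}) started at $x$, so that $Q^\vth=P_{x_0}$, and let $P_\mu:=\int\mu(dx)P_x$, with expectation $E_\mu$. Let $\tau:C\to C$ be the shift by one period, $(\tau\omega)(t)=\omega(T+t)$. By periodicity, the Markov property reads
\begin{equation}\label{markov}
P_x\big(\,\tau^{-k}A\mid\eta_s,\,s\le kT\,\big) \;=\; P_{\eta_{kT}}(A) \quad,\quad A\in{\cal C}\;,\; k\ge0 \;.
\end{equation}
Since $\mu$ is invariant for the grid chain, it follows that $\tau$ preserves $P_\mu$.\\

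{\bf 2.1 Lemma : } Let $F:C\to\R$ be measurable with $E_\mu|F|<\infty$. Then, for every $x\in\R$,
$$
\frac1n\sum_{k=0}^{n-1}F\circ\tau^k \;\lra\; E_\mu F \quad\mbox{$P_x$-almost surely} \;.
$$

{\bf Proof : } Let $G$ be either of the functions $\pm(F-E_\mu F)-\vep$, where $\vep>0$. Put
$$
Z_n \;:=\; \max_{0\le m\le n}\,\sum_{k=0}^{m-1}G\circ\tau^k \;\ge\;0 \quad,\quad A\;:=\;\Big\{\sup_n Z_n<\infty\Big\} \;.
$$
On $A$, the averages of $G$ have upper limit at most $0$. As $\vep$ and the sign are arbitrary, it is enough to show $P_x(A)=1$. Note that $Z_{n+1}=\max(0,\,G+Z_n\circ\tau)$, and hence $\tau^{-1}A=A$.

1)~ Since $Z_n$ increases with $n$ and $\tau$ preserves $P_\mu$,
$$
0 \;\le\; E_\mu\big(Z_{n+1}-Z_n\circ\tau\big) \;=\; E_\mu\max\big(-Z_n\circ\tau\,,\,G\big) \;.
$$
The last integrand is bounded in absolute value by $|G|$, and it tends to $G$ outside $A$. If $P_\mu(A)=0$, dominated convergence would give $0\le E_\mu G=-\vep$. So $P_\mu(A)>0$.

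2)~ By step 1), there is some $\delta>0$ for which $\{y:P_y(A)\ge\delta\}$ has positive $\mu$-measure. By $(H1)$, $P_x$-almost surely, $P_{\eta_{kT}}(A)\ge\delta$ for infinitely many $k$. On the other hand, (\ref{markov}) and L\'evy's zero-one law give
$$
P_{\eta_{kT}}(A) \;=\; P_x\big(A\mid\eta_s,\,s\le kT\big) \;\lra\; 1_A \quad\mbox{$P_x$-almost surely} \;.
$$
Thus $1_A\ge\delta$ almost surely, that is, $P_x(A)=1$.\halmos\\

From now on we work under $Q^\vth$. Write $\|\cdot\|$ for the norm of $\HH$, and define for $f\in\HH$
$$
\|f\|_n^2 \;:=\; \frac1n\int_0^{nT}\frac{f^2(s)}{\si^2(\eta_s)}\,ds
\quad,\quad
M_n(f) \;:=\; \frac1{\sqrt n}\int_0^{nT}\frac{f(s)}{\si(\eta_s)}\,dB_s \;.
$$
These are well defined. Indeed, $F:=\|f\|_1^2$ has $E_\mu F=\|f\|^2<\infty$ by Fubini's theorem, so $F$ is finite on some path. Along any path, $\si(\eta_s)$ stays between two positive constants for $s\le T$. Hence $\int_0^Tf^2(s)\,ds<\infty$, and $F$ is finite on every path. By periodicity, $\|f\|_n^2=\frac1n\sum_{k<n}F\circ\tau^k$, so lemma 2.1 yields
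\begin{equation}\label{lln}
\|f\|_n \;\lra\; \|f\| \quad\mbox{almost surely, for each $f\in\HH$} \;.
\end{equation}

\vskip0.3cm
{\bf 2.2 Lemma : } If $f_n\to f$ in $\HH$, then
$$
\|f_n\|_n\;\lra\;\|f\| \quad\mbox{in probability} \quad,\qquad M_n(f_n)\;\lra\;{\cal N}\big(0,\|f\|^2\big) \quad\mbox{in law} \;.
$$
In particular, $M_n(f_n)\to0$ in probability if $f=0$.

{\bf Proof : } 1)~ Any subsequence contains a further subsequence $(n_j)_j$ with $\|f_{n_j}-f\|\le4^{-j}$. Then $R:=\sum_j2^j|f_{n_j}-f|$ belongs to $\HH$, and $|f_{n_j}-f|\le2^{-j}R$ almost everywhere. By the triangle inequality and (\ref{lln}) for $R$,
$$
\Big|\,\|f_{n_j}\|_{n_j}-\|f\|_{n_j}\Big| \;\le\; 2^{-j}\,\|R\|_{n_j} \;\lra\;0 \quad\mbox{almost surely} \;.
$$
Together with (\ref{lln}) for $f$, this proves the first assertion.

2)~ Put $v:=\|f\|^2$. Let $N_n$ be the value of the continuous local martingale $t\mapsto n^{-1/2}\int_0^tf_n(s)\,\si^{-1}(\eta_s)\,dB_s$ at time $nT$, or at the time its bracket reaches $v+1$ if that comes earlier. The bracket at this stopping time is $V_n:=\|f_n\|_n^2\wedge(v+1)$. By step 1), $V_n\to v$ in probability, and $N_n=M_n(f_n)$ with probability tending to $1$.

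For $u\in\R$, It\^o's formula shows that $\exp(iuN+\frac12u^2\langle N\rangle)$ is a local martingale whenever $N$ is a continuous local martingale. For our stopped process it is bounded, so $E\exp(iuN_n+\frac12u^2V_n)=1$. Therefore
$$
\Big|\,E\,e^{iuN_n}-e^{-u^2v/2}\Big| \;=\; \Big|\,E\Big[e^{iuN_n}\big(1-e^{u^2(V_n-v)/2}\big)\Big]\Big| \;\le\; E\,\Big|1-e^{u^2(V_n-v)/2}\Big| \;\lra\;0
$$
by bounded convergence. So $N_n$, and with it $M_n(f_n)$, converges in law to ${\cal N}(0,v)$.\halmos\\

{\bf 2.3 Proof of theorem 1.1 : } For $h\in\R^d$ we have $h^\top\Delta_n=M_n(h^\top\dot S)$ and $h^\top Ih=\|h^\top\dot S\|^2$. Lemma 2.2 for the constant sequence $h^\top\dot S$ and the Cram\'er--Wold device give (\ref{score}).

Every subsequence of a bounded sequence has a convergent subsequence, so it suffices to prove (\ref{lan}) when $h_n\to h$. For large $n$ put
$$
f_n \;:=\; \sqrt n\,\big[S(\vth+n^{-1/2}h_n,\cdot)-S(\vth,\cdot)\big] \;.
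$$
By $(H3')$, $f_n-h_n^\top\dot S\to0$ in $\HH$, and thus $f_n\to h^\top\dot S$. Formula (\ref{lik}) reads
$$
\log L_{nT}^{(\vth+n^{-1/2}h_n)/\vth} \;=\; M_n(f_n)-\frac12\|f_n\|_n^2 \;=\; h_n^\top\Delta_n \;+\; M_n\big(f_n-h_n^\top\dot S\big) \;-\; \frac12\|f_n\|_n^2 \;.
$$
By lemma 2.2, $M_n(f_n-h_n^\top\dot S)\to0$ and $\|f_n\|_n^2\to h^\top Ih=\lim_n h_n^\top Ih_n$, both in probability. This is (\ref{lan}).\halmos

\vskip1cm
{\Large\bf References}

[AG 11]\quad
Asmussen, S., Glynn, P.:
A new proof of convergence of MCMC via the ergodic theorem.
Statist.\ Probab.\ Letters {\bf 81}, 1482--1485 (2011).

[CSXZ 26]\quad
Chen, P., Sun, X., Xie, Y., Zhang, X.:
Laws of large numbers and central limit theorems for time-periodic SDEs with H\"older continuous coefficients.
{\tt arXiv:2612.46692}.

[G 65]\quad
Garsia, A.:
A simple proof of E.\ Hopf's maximal ergodic theorem.
J.\ Math.\ Mech.\ {\bf 14}, 381--382 (1965).

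[HK 09]\quad
H\"opfner, R., Kutoyants, Y.:
On LAN for parametrized continuous periodic signals in a time inhomogeneous diffusion.
Statistics \& Decisions {\bf 27}, 309--326 (2009). Numbering as in {\tt arXiv:1003.3546}.

[HK 10]\quad
H\"opfner, R., Kutoyants, Y.:
Estimating discontinuous periodic signals in a time inhomogeneous diffusion.
Statist.\ Inference Stoch.\ Proc.\ {\bf 13}, 193--230 (2010). {\tt arXiv:0903.5061}.

[Ho 17]\quad
Holbach, S.:
Local asymptotic normality for shape and periodicity in the drift of a time inhomogeneous diffusion.
Statist.\ Inference Stoch.\ Proc., doi 10.1007/s11203-017-9157-5. {\tt arXiv:1610.04093}.

[Ho 19]\quad
Holbach, S.:
Local asymptotic normality for shape and periodicity of a signal in the drift of a degenerate diffusion with internal variables.
Electron.\ J.\ Statist.\ {\bf 13}, 4884--4915 (2019).

[JS 87]\quad
Jacod, J., Shiryaev, A.:
Limit theorems for stochastic processes. Springer 1987.

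[K 04]\quad
Kutoyants, Y.:
Statistical inference for ergodic diffusion processes. Springer 2004.

[KH 95]\quad
Katok, A., Hasselblatt, B.:
Introduction to the modern theory of dynamical systems. Cambridge University Press 1995.

[MT 93]\quad
Meyn, S., Tweedie, R.:
Markov chains and stochastic stability. Springer 1993.

\end{document}
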